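# A short proof of convergence of compactly supported wavelet models of nonlinearities in block-oriented systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short proof of the two convergence theorems of Hasiewicz, Pawlak and Śliwiński on wavelet identification of block-oriented systems. The setting is theirs: the input is i.i.d. with a bounded density that is bounded away from zero in the identification region, the impulse responses are summable, the noise has finite variance, and the orthogonal wavelets are bounded and compactly supported. Convergence in probability at almost every point and the rate of convergence at a point of local smoothness both follow from one inequality. Its proof needs no bounds on wavelet coefficients, no autocovariances of the output, no Fourier analysis and no theorem on pointwise convergence of wavelet series. For the rate at a prescribed point, the values of the wavelets on a null set must be chosen consistently, which is always possible. The same argument gives the rate with one order less smoothness of the input density.

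**Index Terms**

block-oriented systems, nonparametric identification, wavelet kernel, rate of convergence.

## I. INTRODUCTION

We consider the wavelet algorithm of Hasiewicz, Pawlak and Śliwiński [1], which recovers a static nonlinearity embedded in a discrete-time dynamical system. Two theorems are proved in [1]. The first says that the model converges in probability at almost every point. The second gives a scale selection rule and the resulting rate of convergence. Our aim is to prove both more simply.

The proof in [1] works coefficient by coefficient. The variance of each empirical coefficient is bounded by computing and summing autocovariances, and the bounds are combined over pairs of scales and translations. The approximation error is treated twice: by the convergence theorem of Kelly, Kon and Raphael [2] for consistency, and by a quoted estimate of coefficient decay for the rate. Two further lemmas carry the rate over to a quotient.

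It is well known that a linear wavelet estimate can instead be written with a single localized kernel [2]–[4]. For block-oriented systems, see the Haar algorithms in [5], [6] and the monograph [7]. Two tasks remain in that approach. One must show that the kernel reproduces polynomials, which is customarily done through Fourier conditions of Strang–Fix type [3, Ch. 8]. One must also control the dependence between the outputs, which in [7], as in [1], is done by covariance calculations.

We use the kernel form and settle each task in a few lines.

1. The wavelet approximations of a polynomial of low degree do not depend on the scale. They converge to the polynomial locally in $L^2$, so they all equal it.
2. For each fixed lag of an impulse response, the weighted noise terms are orthogonal. The triangle inequality then adds up the lags.

Neither idea is new in itself. The first makes precise the familiar remark that polynomials have no wavelet details (cf. [8]). The second is an elementary case of the projection method of Hannan [9] and Wu [10]; a related martingale decomposition is used for wavelet regression in [11]. We also centre the numerator of the quotient, as is usual in kernel regression. Our contribution is the resulting proof. Beyond elementary facts about integrals and orthonormal systems, it uses only Lebesgue's differentiation theorem and Taylor's formula.

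Sections II and III recall the problem and the algorithm. Section IV derives the error bound and both theorems, and Section V concludes. The two observations above are proved in Appendices I and II. Appendix III shows how to choose point values for wavelets that are not right-continuous, and is not needed otherwise.

## II. PROBLEM FORMULATION

The system is

$$y_k=R(x_k)+\xi_k+z_k, \tag{1}$$

where $R$ is the unknown nonlinearity, $\xi_k$ is the contribution of past inputs, and $z_k$ is external noise. The assumptions are those of [1].

**A1.** $|R(x)|\le C_1|x|+C_2$ for some constants $C_1,C_2$.

**A2.** The inputs $\{x_k\}_{k\in\mathbb Z}$ are i.i.d., with finite variance and a density $f\le M_f<\infty$.

**A3.** $\xi_k=\sum_{j=1}^J\sum_{i\ge1}\lambda_{ji}\gamma_j(x_{k-i})$, where $\sum_i|\lambda_{ji}|<\infty$, $E\gamma_j(x_1)=0$ and $E\gamma_j^2(x_1)=\sigma_j^2<\infty$.

**A4.** $z_k=\sum_{l=1}^L\sum_{i\ge0}\omega_{li}\varepsilon_{l,k-i}$, where $\sum_i|\omega_{li}|<\infty$ and $\{\varepsilon_{lk}\}_{k\in\mathbb Z}$ is stationary white noise with mean zero and variance $\sigma_{l\varepsilon}^2<\infty$.

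**A5.** The input and the $L$ white noises are mutually independent processes.

**A6.** $R$ is to be recovered on a bounded interval $[a,b]$ from the data $\{(x_k,y_k)\}_{k=1}^N$.

**A7.** $f\ge\delta>0$ on $[a,b]$.

We write $g=Rf$, and $\|X\|=(EX^2)^{1/2}$ for a random variable $X$. The dynamics and the noise will enter the analysis only through the finite number

$$\Lambda=\sum_{j,i}\sigma_j|\lambda_{ji}|+\sum_{l,i}\sigma_{l\varepsilon}|\omega_{li}|. \tag{2}$$

## III. IDENTIFICATION ALGORITHM

Let $\varphi$ and $\psi$ be bounded father and mother wavelets, each vanishing outside a closed interval of length $s$. Put $\varphi_{mn}(x)=2^{m/2}\varphi(2^mx-n)$, define $\psi_{mn}$ likewise, and fix an initial scale $M$. By the definition of a multiresolution analysis, for $K\ge M$ the families

$$\{\varphi_{Kn}\}_n\qquad\text{and}\qquad\{\varphi_{Mn}\}_n\cup\{\psi_{mn}\}_{M\le m<K,\;n}$$

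are orthonormal bases of the same space $V_K$. The orthogonal projections $P_K$ onto these spaces satisfy $P_KF\to F$ in $L^2(\mathbb R)$ for each $F\in L^2(\mathbb R)$.

As in [1], the integer $r\ge0$ is such that

$$\int u^i\psi(u)\,du=0,\qquad i=0,\dots,r. \tag{3}$$

The value $r=0$ is always admissible (Appendix I).

The model of $g$ is

$$\hat g(x;K)=\sum_n\hat\alpha_{Mn}\varphi_{Mn}(x)+\sum_{m=M}^{K-1}\sum_n\hat\beta_{mn}\psi_{mn}(x), \tag{4}$$

where $\hat\alpha_{Mn}=N^{-1}\sum_ky_k\varphi_{Mn}(x_k)$ and $\hat\beta_{mn}=N^{-1}\sum_ky_k\psi_{mn}(x_k)$. The model $\hat f(x;K)$ is obtained by replacing each $y_k$ by $1$. The model of the nonlinearity is $\hat R=\hat g/\hat f$, with an arbitrary value where $\hat f=0$.

All the sums are finite at each $x$. Hence, with

$$Q_K(x,u)=\sum_n\varphi_{Mn}(x)\varphi_{Mn}(u)+\sum_{m=M}^{K-1}\sum_n\psi_{mn}(x)\psi_{mn}(u), \tag{5}$$

we have

$$\hat g(x;K)=\frac1N\sum_{k=1}^Ny_kQ_K(x,x_k),\qquad \hat f(x;K)=\frac1N\sum_{k=1}^NQ_K(x,x_k). \tag{6}$$

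*Remark 1:* A statement about a prescribed point $x_0$ requires a convention on the point values of the wavelets. Without one, we could set $\varphi=\psi=0$ on the countable set $\{2^mx_0-n\}$ and obtain $\hat f(x_0;K)=0$ for all $K$. In [1] a convention is implicit in equation (44) there, which takes the wavelet series to sum to the function at the point considered. We use the following one.

**(P)** If a locally finite linear combination of the $\varphi_{mn}$ and $\psi_{mn}$ equals a polynomial (possibly zero) almost everywhere, then it does so everywhere.

This is automatic for right-continuous wavelets, and so for all continuous wavelets and for the Haar wavelets on $[0,1)$. Any other pair satisfies (P) after a change on a null set (Appendix III), so no wavelet family is excluded. Theorem 1 below does not use (P).

## IV. CONVERGENCE ANALYSIS

Throughout, $h=2^{-K}$ and $A=(s+1)\sup\varphi^2$. We need one fact about the wavelets and one about the system.

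*Lemma 1:* For almost every $x$, and for every $x$ under (P), the following hold for all $K\ge M$ and all polynomials $p$ of degree at most $r$:

$$|Q_K(x,u)|\le (A/h)\,I_{[x-sh,\,x+sh]}(u)\quad\text{for almost every }u, \tag{7}$$

$$\int Q_K(x,u)p(u)\,du=p(x). \tag{8}$$

*Lemma 2:* Under A2–A5, for every bounded measurable function $w$,

$$\Big\|\frac1N\sum_{k=1}^Nw(x_k)(\xi_k+z_k)\Big\|\le\frac{\Lambda\,\|w(x_1)\|}{\sqrt N}. \tag{9}$$

The proofs are in Appendices I and II.

### A. Convergence of the models

Fix $x\in[a,b]$ at which (7) and (8) hold, and put $w=Q_K(x,\cdot)$. Let $p$ be any polynomial of degree at most $r$ with $p(x)=g(x)$. By (1), (6) and (8),

$$\hat g(x;K)-g(x)=\int w\,(g-p)+\frac1N\sum_{k=1}^N\Big[w(x_k)R(x_k)-\int wg\Big]+\frac1N\sum_{k=1}^Nw(x_k)(\xi_k+z_k). \tag{10}$$

The first term is bounded by means of (7), and the third by (9). The second is an average of centred i.i.d. variables. Its norm is therefore at most $M_R\|w(x_1)\|/\sqrt N$, where $M_R$ is the supremum of $|R|$ on $[a-s2^{-M},b+s2^{-M}]$. Finally, (7) and A2 give $\|w(x_1)\|^2\le2sM_fA^2/h$. Thus, for $F=g$,

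$$\boxed{\;\|\hat F(x;K)-F(x)\|\le\frac Ah\int_{x-sh}^{x+sh}|F(u)-p(u)|\,du+\frac{C}{\sqrt{Nh}}\;} \tag{11}$$

whenever $\deg p\le r$ and $p(x)=F(x)$, with $C=A(M_R+\Lambda)\sqrt{2sM_f}$.

The bound applies to every system of the form (1). Taking $R\equiv1$ and no noise gives it for $F=f$. Replacing $R$ by $R-c$, for a constant $c$, gives it for $F=g-cf$ and $\hat F=\hat g-c\hat f$. Only the value of $C$ changes.

*Theorem 1 ([1, Theorem 1]):* Assume A1–A7, and let

$$K(N)\to\infty,\qquad 2^{K(N)}/N\to0. \tag{12}$$

Then, for almost every $x\in[a,b]$, the models $\hat g(x;K(N))$ and $\hat f(x;K(N))$ converge in mean square to $g(x)$ and $f(x)$, and $\hat R(x;K(N))$ converges in probability to $R(x)$.

*Proof:* Use (11) for $F=g$ and $F=f$, with the constant polynomial $p=F(x)$. Both functions are locally integrable and $h\to0$. By Lebesgue's differentiation theorem, $h^{-1}\int_{x-sh}^{x+sh}|F(u)-F(x)|\,du\to0$ for almost every $x$. The second term of (11) tends to zero because $Nh\to\infty$. Since $f(x)>0$, the quotient converges in probability to $g(x)/f(x)=R(x)$. ■

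*Remark 2:* Under (P), the proof applies at every common Lebesgue point of $f$ and $g$ in $[a,b]$, and in particular wherever $R$ and $f$ are both continuous.

### B. Rate of convergence

For $\nu>0$, write $F\in C^\nu(x_0)$ if there is a polynomial $T$ such that $|F(u)-T(u)|\le\mathrm{const}\cdot|u-x_0|^\nu$ for all $u$ in a neighbourhood of $x_0$. This includes both classes used in [1]. For Lipschitz functions with exponent $\nu\le1$, take $T=F(x_0)$. For $\nu$ times differentiable functions, take the Taylor polynomial.

As in [1], $\vartheta_N=O(b_N)$ in probability means that $\rho_N\vartheta_N/b_N\to0$ in probability for every number sequence $\rho_N\to0$.

*Theorem 2:* Assume A1–A7 and (3), with point values of the wavelets chosen according to (P). Let $x_0\in[a,b]$, $R\in C^{\nu_R}(x_0)$, $f\in C^{\nu_f}(x_0)$ and $\nu=\min\{\nu_R,\nu_f,r+1\}$. For every scale sequence satisfying (12),

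$$\hat R(x_0;K(N))=R(x_0)+O(b_N)\ \text{ in probability},\qquad b_N=\big(2^{-2\nu K(N)}+2^{K(N)}/N\big)^{1/2}. \tag{13}$$

The smallest possible order of $b_N$ is attained by

$$K_{opt}(N)=\Big\lfloor\frac{\log_2N}{2\nu+1}\Big\rfloor, \tag{14}$$

for which

$$\hat R(x_0;K_{opt}(N))=R(x_0)+O\big(N^{-\nu/(2\nu+1)}\big)\ \text{ in probability}. \tag{15}$$

These assertions remain true with $\nu$ replaced by $\nu^*=\min\{\nu_R,\nu_f+1,r+1\}$.

*Proof:* We treat any $\nu$ with $0<\nu\le\nu^*$. Put $G=(R-R(x_0))f$ and $\hat G=\hat g-R(x_0)\hat f$. Then $G(x_0)=0$ and

$$\hat R(x_0;K)-R(x_0)=\hat G(x_0;K)/\hat f(x_0;K) \tag{16}$$

whenever the denominator is nonzero. By Remark 2, the denominator tends to $f(x_0)>0$ in probability. It therefore suffices to show that $\|\hat G(x_0;K)\|=O(b_N)$, since then $\rho_N\hat G/b_N\to0$ in mean square.

Write $t=u-x_0$. Let $T_R$ and $T_f$ be the polynomials approximating $R-R(x_0)$ and $f$ at $x_0$. Since $f$ is bounded and $T_R=O(|t|)$,

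$$G=T_Rf+O(|t|^{\nu_R})=T_RT_f+O(|t|^{\nu_f+1}+|t|^{\nu_R}).$$

Delete from $T_RT_f$ the powers of $t$ above $r$. This leaves a polynomial $p$ with $p(x_0)=0$ and $G-p=O(|t|^\nu)$. Now (11) gives

$$\|\hat G(x_0;K)\|=O\big(h^\nu+(Nh)^{-1/2}\big)=O(b_N),$$

which proves (13).

In $b_N^2=h^{2\nu}+(Nh)^{-1}$, one term increases with $h$ and the other decreases. They are equal at $h_0=N^{-1/(2\nu+1)}$, so $b_N\ge h_0^\nu$ for every scale. The rule (14) gives $h_0\le h<2h_0$. It thus satisfies (12) and yields $b_N=O(h_0^\nu)$, which is (15). ■

*Remark 3:* Without its last sentence, Theorem 2 is [1, Theorem 2] together with the bound (27) of that paper. As there, the best guaranteed rate means the best order of the bound (13). It is not a lower bound on the error for an individual system.

*Remark 4:* The exponent $\nu^*$ improves on $\nu$ when $\nu_f<\min\{\nu_R,r+1\}$. For example, with $\nu_R=1$ and $\nu_f=1/2$, using $\nu^*$ in (14) gives the rate $N^{-1/3}$ in place of $N^{-1/4}$. Rates independent of the smoothness of the density are already known for Haar algorithms and piecewise Lipschitz nonlinearities; see [6].

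## V. CONCLUSIONS

Both theorems of [1] follow from inequality (11), the first with a constant polynomial and the second with a Taylor polynomial. Lemma 2 and the decomposition (10) replace the variance calculations of [1, Appendices II and III]. Lemma 1 replaces both the appeal to [2] and the coefficient estimates of [1, Appendix IV]. Identity (16) replaces the quotient lemma of [1, Appendix V] and also gains one order in the smoothness of the density.

The proof uses less than A1–A7. Local boundedness of $R$ suffices, and the input need not have finite variance.

## APPENDIX I
## PROPERTIES OF THE WAVELET KERNEL

*Proof of Lemma 1:* The bounded functions $Q_K(x,u)$ and

$$\tilde Q_K(x,u)=\sum_n\varphi_{Kn}(x)\varphi_{Kn}(u)$$

are kernels of the same projection $P_K$, written in the two bases of $V_K$. They have equal integrals over bounded rectangles, and so agree almost everywhere in the plane. By Fubini's theorem, for almost every $x$ they agree for almost every $u$. Likewise, for almost every $u$ they agree for almost every $x$, and hence for every $x$ under (P).

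The sum $\tilde Q_K$ has at most $s+1$ nonzero terms. Each is at most $h^{-1}\sup\varphi^2$ in modulus and vanishes for $|u-x|>sh$. This proves (7).

By (3) and (5), the function

$$q(x)=\int Q_K(x,u)p(u)\,du=\sum_n\varphi_{Mn}(x)\int\varphi_{Mn}\,p$$

does not depend on $K$. Fix $B>0$, and let $p_B$ equal $p$ for $|u|\le B+s2^{-M}$ and zero elsewhere. On $[-B,B]$ we have $q=P_Kp_B$ for every $K\ge M$, while $P_Kp_B\to p_B$ in $L^2$. Since $B$ is arbitrary, $q=p$ almost everywhere, and everywhere under (P). This proves (8).

By linearity it is enough to consider $p=1,u,\dots,u^r$. There are countably many $K$, so one exceptional null set serves for all $p$ and $K$. ■

We also check that (3) always holds with $r=0$. For large $m$, at least $2^{m-1}$ of the functions $\psi_{mn}$ are supported in $[0,1]$. Each has inner product $2^{-m/2}\int\psi$ with $I_{[0,1]}$. Every such scale thus contributes at least $\frac12(\int\psi)^2$ to the sum in Bessel's inequality, which forces $\int\psi=0$.

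## APPENDIX II
## ERROR DUE TO THE DYNAMICS AND THE NOISE

*Proof of Lemma 2:* Fix $j$ and a lag $i\ge1$, and put $U_k=w(x_k)\gamma_j(x_{k-i})$. For $k<k'$, the factor $\gamma_j(x_{k-i})$ has mean zero and is independent of the other three factors of $U_kU_{k'}$, because they all involve later inputs. So the $U_k$ are orthogonal. Each has norm $\sigma_j\|w(x_1)\|$, whence

$$\Big\|\sum_{k=1}^Nw(x_k)\gamma_j(x_{k-i})\Big\|=\sqrt N\,\sigma_j\|w(x_1)\|.$$

For fixed $l$ and $i\ge0$, the variables $w(x_k)\varepsilon_{l,k-i}$ are also orthogonal, since the noise is white and independent of the input. Hence

$$\Big\|\sum_{k=1}^Nw(x_k)\varepsilon_{l,k-i}\Big\|=\sqrt N\,\sigma_{l\varepsilon}\|w(x_1)\|.$$

Multiply these equalities by $|\lambda_{ji}|/N$ and $|\omega_{li}|/N$, respectively, and add them. The series in A3 and A4 converge in mean square and $w$ is bounded, so the triangle inequality gives (9). ■

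## APPENDIX III
## POINT VALUES OF GENERAL BOUNDED WAVELETS

Let LIM be a Banach limit, that is, a shift-invariant linear functional on bounded real sequences whose value lies between the lower and the upper limit [12, Ch. III]. For a locally bounded measurable function $F$, put

$$F^*(x)=\operatorname*{LIM}_{j}\;2^j\int_x^{x+2^{-j}}F(u)\,du .$$

This operation is linear and local, ignores changes on null sets, and fixes polynomials. Lebesgue's theorem gives $F^*=F$ almost everywhere, and $\varphi^*,\psi^*$ keep the bounds and supporting intervals of $\varphi,\psi$. Shift invariance gives $(\varphi_{mn})^*=(\varphi^*)_{mn}$ and $(\psi_{mn})^*=(\psi^*)_{mn}$.

Applying the operation to an almost everywhere identity of the kind in (P) therefore gives the same identity for $\varphi^*,\psi^*$ at every point. Thus $\varphi^*,\psi^*$ satisfy (P).
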